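# From One Optimal Strategy to the Whole Energy Structure of a Mean Payoff Game, with Polynomial Delay and Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimal Positional Strategies (OPSs) of a Mean Payoff Game $\Gamma$ are partitioned by their least feasible potentials, known as *extremal* Small Energy-Progress Measures (SEPMs). Comin (2015) listed the set $\mathcal X^*_\Gamma$ of extremal-SEPMs in $O(|V|^3|E|W|\mathcal B^*_\Gamma|)$ time, by storing an auxiliary family $\mathcal B^*_\Gamma$ of subgames, and asked for pseudo-polynomial delay and polynomial space. Firstly, we construct a spanning tree of $\mathcal X^*_\Gamma$ that can be navigated by Dijkstra-type computations. Secondly, we show that, given any one OPS, $\mathcal X^*_\Gamma$ can be listed with a delay of $O(|V||E|+|V|^2\log|V|)$ arithmetic operations, in $O(|V|)$ words of working space. The same bounds hold for listing all OPSs, class by class. By contrast, $|\mathcal B^*_\Gamma|$ can be exponential when $|\mathcal X^*_\Gamma|$ is linear. Finally, under the Strong Exponential Time Hypothesis, no algorithm lists $\mathcal X^*_\Gamma$ in $O((|V||E|)^{1-\varepsilon})$ time per element for any $\varepsilon>0$, even after arbitrary polynomial-time preprocessing.

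**Keywords:** Mean Payoff Games, Energy-Progress Measures, Enumeration, Polynomial Delay, Reverse Search.

## 1. Introduction

In a *Mean Payoff Game* (MPG), two players push a pebble forever along the arcs of a finite directed graph $(V,E)$ whose integer weights have absolute value at most $W$. The owner of the current vertex picks the next arc. Player 0 tries to make the long-run average weight large, and Player 1 tries to make it small. Ehrenfeucht and Mycielski (1979) showed that both players have *Optimal Positional Strategies* (OPSs), which fix one outgoing arc at each owned vertex.

Finding one OPS is a classical problem. Gurvich et al. (1988) solved it by potential transformations, and Zwick and Paterson (1996) gave a pseudo-polynomial bound. Brim et al. (2011) approached it through energy games and *Small Energy-Progress Measures* (SEPMs), which led to the $O(|V|^2|E|W)$ bound of Comin and Rizzi (2017). Recent preprints give quasi-polynomial (OpenAI, 2026) and strongly polynomial algorithms. For the latter see Comin (2026), which builds on work of OpenAI and of Hajiaghayi and Mittal.

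The set $\mathtt{opt}_\Gamma\Sigma^M_0$ of *all* OPSs of Player 0 was studied by Comin (2015). After the values are subtracted from the weights, each OPS needs a certain least initial credit at each vertex. The resulting vectors are the *extremal-SEPMs*, and their set $\mathcal X^*_\Gamma$ indexes a partition of $\mathtt{opt}_\Gamma\Sigma^M_0$. Theorem 5 of that paper lists $\mathcal X^*_\Gamma$ in

$$O(|V|^3|E|W|\mathcal B^*_\Gamma|)\ \text{ total time and }\ O(|V||E|)+\Theta(|E||\mathcal B^*_\Gamma|)\ \text{ space},$$

where $\mathcal B^*_\Gamma$ is the family of *basic subgames* visited by the recursion. The paper closes by asking for pseudo-polynomial delay and polynomial space. We know of no later progress on this question. Substituting a faster game solver does not answer it, because $\mathcal B^*_\Gamma$ can be exponentially larger than both the input and the output (Proposition 4).

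**Contribution.** We answer the question with a delay that does not depend on $W$.

*1. A Spanning Tree of the Extremal-SEPMs.*

Every extremal-SEPM except the least one is assigned a pointwise smaller *parent* and a *pivot* vertex. It can be reconstructed from these two in $O(|E|+|V|\log|V|)$ time (Theorem 1), however many strategies share it.

*2. An Enumeration with Polynomial Delay and Linear Space.*

Given any one OPS, we list $\mathcal X^*_\Gamma$ with a delay of $O(|V||E|+|V|^2\log|V|)$ arithmetic operations, in $O(|V|)$ words of working space (Theorem 2). We list the partition of $\mathtt{opt}_\Gamma\Sigma^M_0$ within the same bounds. No game is solved during the enumeration, and $\mathcal B^*_\Gamma$ is never generated.

*3. A Matching Conditional Lower Bound.*

Under the Strong Exponential Time Hypothesis (SETH), the time per extremal-SEPM cannot be lowered to $O((|V||E|)^{1-\varepsilon})$, even with amortization and any polynomial-time preprocessing (Theorem 3). The hard arenas are sparse.

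The enumeration is an instance of reverse search (Avis and Fukuda, 1996), combined with alternating output (Uno, 2003). Defining a parent through a canonical ordering of a solution is a familiar device; see Conte et al. (2022) and Brosse et al. (2021). We also use the two-player form of Dijkstra's algorithm (Knuth, 1977; Khachiyan et al., 2006). The new ingredients are the parent map, its inversion in Proposition 3, and the game used for the lower bound.

**Organization.** Section 2 fixes notation, and Section 3 characterizes the extremal-SEPMs. Section 4 builds the tree, and Section 5 traverses it. Section 6 proves the lower bound.

## 2. Notation and Preliminaries

An *arena* $\Gamma=(V,E,w,\langle V_0,V_1\rangle)$ is a finite directed graph without sinks, with weights $w:E\to\mathbb Z$ bounded in absolute value by $W\ge1$. Player $i$ owns $V_i$. Loops are allowed. Paths may repeat vertices, and a single vertex is a path of weight $0$. Functions on $V$ are compared pointwise, $\mathbf 1_A$ is the indicator of $A$, and $0\in\mathbb N$.

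Time counts operations on words of $O(\log(|V|W))$ bits. The arena is read-only and comes with lists of incoming and outgoing arcs. *Working space* excludes the input and the write-only output. The *delay* of a listing bounds the time before the first output, between consecutive outputs, and after the last one.

### 2.1. Mean Payoff Games

The payoff of a play $v_0v_1\ldots$ is $\liminf_n\frac1n\sum_{i<n}w(v_i,v_{i+1})$. A *positional strategy* of Player 0 chooses a successor $\sigma(u)$ for each $u\in V_0$. Deleting the other arcs that leave the vertices of $V_0$ gives the graph $G(\Gamma,\sigma)$.

Let $\mathtt{val}^\sigma(v)$ be the payoff that $\sigma$ guarantees from $v$, and let $\mathtt{val}(v)$ be the value of the game at $v$. Then $\sigma$ is an OPS if $\mathtt{val}^\sigma=\mathtt{val}$. We use the following standard facts.

**Proposition 1** (Ehrenfeucht and Mycielski, 1979; see also Brim et al., 2011).

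(a) *Player 0 has an OPS.*

(b) *$\mathtt{val}^\sigma(v)$ is the least mean weight of a simple cycle reachable from $v$ in $G(\Gamma,\sigma)$.*

(c) *$\mathtt{val}(v)$ is the largest value of a successor of $v$ if $v\in V_0$, and the smallest if $v\in V_1$.*

### 2.2. Reweighting

Define $\Gamma^\circ$ by keeping only the arcs whose two ends have the same value. If that value is $N/D$ in lowest terms, the arc $e$ gets weight $D\,w(e)-N$. By Proposition 1, $\Gamma^\circ$ has no sinks, and its weights have absolute value at most $2|V|W$.

**Lemma 1.** *A positional strategy $\sigma$ is optimal in $\Gamma$ if and only if it uses only arcs of $\Gamma^\circ$ and $G(\Gamma^\circ,\sigma)$ has no negative cycle.*

*Proof.* Let $\sigma$ be optimal. For $u\in V_0$, the same cycles of $G(\Gamma,\sigma)$ are reachable from $u$ and from $\sigma(u)$, so these vertices have the same value. A cycle whose vertices have value $N/D$ has mean at least $N/D$, so its new weight is non-negative.

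Conversely, suppose the two conditions hold. By Proposition 1(c), values never decrease along an arc of $G(\Gamma,\sigma)$. Hence the vertices of a cycle reachable from $v$ share one value $\nu\ge\mathtt{val}(v)$. This cycle lies in $G(\Gamma^\circ,\sigma)$, so its original mean is at least $\nu$. Proposition 1(b) gives optimality. ∎

From now on, arcs, weights and strategies are those of $\Gamma^\circ$, and $G_\sigma=G(\Gamma^\circ,\sigma)$. Complexity bounds still refer to the input arena. Once the values are known, $\Gamma^\circ$ can be read off $\Gamma$ in constant time per arc, so it need not be stored.

### 2.3. Energy-Progress Measures

For $f:V\to\mathbb N$, put $Z_f=f^{-1}(0)$ and define the *slack* of an arc by

$$s_f(x,y)=f(x)+w(x,y)-f(y).$$

The arc is *$f$-compatible* if $s_f(x,y)\ge0$, and *$f$-tight* if $s_f(x,y)=0$. A path is tight if all its arcs are.

We call $f$ a *measure* if every arc leaving a vertex of $V_1$ is compatible, and every vertex of $V_0$ has a compatible outgoing arc. These are the finite SEPMs, except that we impose no cap on their values.

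For an OPS $\sigma$, the least feasible potential of $G_\sigma$ is

$$\pi_\sigma(x)=\max\{-w(P)\mid P\text{ is a finite path of }G_\sigma\text{ starting at }x\}.$$

By Lemma 1 the maximum is attained on a simple path, so $\pi_\sigma$ respects the usual cap on SEPMs. Set

$$\mathcal X^*_\Gamma=\{\pi_\sigma\mid\sigma\in\mathtt{opt}_\Gamma\Sigma^M_0\},\qquad \Delta(f)=\{\sigma\in\mathtt{opt}_\Gamma\Sigma^M_0\mid\pi_\sigma=f\}.$$

The classes $\Delta(f)$, for $f\in\mathcal X^*_\Gamma$, partition the OPSs. When all vertices have the same value, this is the decomposition of Comin (2015, Theorem 4). In general it is the product of those decompositions over the value classes.

## 3. Extremal-SEPMs from Tight Arcs

Call $f$ *grounded* if every vertex has an $f$-tight path to $Z_f$.

**Proposition 2.** *Let $f:V\to\mathbb N$.*

(a) *A strategy $\sigma$ belongs to $\Delta(f)$ if and only if all arcs of $G_\sigma$ are $f$-compatible and every vertex has an $f$-tight path to $Z_f$ in $G_\sigma$.*

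(b) *$f\in\mathcal X^*_\Gamma$ if and only if $f$ is a grounded measure. This can be tested in $O(|E|)$ time.*

*Proof.* Summing the slacks along a path $P$ from $x$ to $y$ gives

$$-w(P)=f(x)-f(y)-s_f(P).\tag{1}$$

(a) Suppose that all arcs of $G_\sigma$ are compatible. By (1), $G_\sigma$ has no negative cycle, so $\sigma$ is optimal, and $\pi_\sigma\le f$. A tight path from $x$ to $Z_f$ gives $\pi_\sigma(x)=f(x)$.

Conversely, let $f=\pi_\sigma$. Prepending an arc $(x,y)$ of $G_\sigma$ to a maximizing path from $y$ shows that this arc is compatible. If $P$ is a maximizing path from $x$ and ends at $y$, then (1) gives $f(y)+s_f(P)=0$. So $P$ is tight and ends in $Z_f$.

(b) Necessity follows from (a). For sufficiency, at each $u\in V_0\setminus Z_f$ choose the first arc of a tight path to $Z_f$ with fewest arcs. At each $u\in V_0\cap Z_f$ choose any compatible arc. By induction on the number of arcs, this strategy satisfies (a). The test consists of a scan of the arcs and a backward search from $Z_f$. ∎

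Adding a constant in $\mathbb N$ to a measure gives a measure. The minimum of two measures $f,g$ is also a measure: if $f(x)\le g(x)$, every $f$-compatible arc leaving $x$ is compatible with $\min(f,g)$.

Hence there is a least measure $f^*$. It is extremal, because a strategy $\sigma$ made of $f^*$-compatible arcs is optimal by (1), and $\pi_\sigma$ is a measure with $\pi_\sigma\le f^*$.

## 4. A Spanning Tree of $\mathcal X^*_\Gamma$

Although $\mathcal X^*_\Gamma$ was introduced under the name *Energy-Lattice*, it need not be a lattice.

**Example 1.** Let Player 0 own $a,b,r$. Give the arcs $(a,r),(b,r),(r,r)$ weight $0$, and the arcs $(a,b),(b,a)$ weight $-1$. There are three OPSs, and their potentials on $(a,b)$ are $(0,0)$, $(1,0)$ and $(0,1)$. The last two have no common upper bound in $\mathcal X^*_\Gamma$.

We shall organize $\mathcal X^*_\Gamma$ as a rooted tree instead.

### 4.1. Loose Sets and Pivots

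**Definition 1.** A set $A\subseteq V$ is *loose* for a measure $g$ if $g-\mathbf 1_A$ is a measure. An arc $(x,y)$ is *$A$-safe* if either $s_g(x,y)\ge1$, or $s_g(x,y)=0$ and $y\in A$.

**Lemma 2.** *Let $g$ be a measure.*

(a) *$A$ is loose if and only if $A\cap Z_g=\emptyset$, every arc leaving a vertex of $A\cap V_1$ is $A$-safe, and every vertex of $A\cap V_0$ has an $A$-safe outgoing arc.*

(b) *A union of loose sets is loose.*

(c) *If $h$ is a measure and the set $\{x\mid g(x)>h(x)\}$ is non-empty, then it contains a non-empty set that is loose for $g$.*

*Proof.* (a) An arc with tail in $A$ is compatible with $g-\mathbf 1_A$ exactly when it is $A$-safe. The slack of any other arc does not decrease.

(b) We have $g-\mathbf 1_{A\cup B}=\min(g-\mathbf 1_A,\,g-\mathbf 1_B)$.

(c) Let $M\ge1$ be the maximum of $g-h$, and let $A$ be the set where it is attained. Then $g-\mathbf 1_A=\min(g,\,h+M-1)$, which is a measure. ∎

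Let $g\in\mathcal X^*_\Gamma$. Order the vertices $v_1,\dots,v_n$ by a backward breadth-first search from $Z_g$ along tight arcs, breaking ties by a fixed rule. This order depends only on $g$, and every vertex outside $Z_g$ has a tight arc to an earlier vertex.

Let $A_i$ be the largest loose subset of $\{v_i,\dots,v_n\}$, which exists by Lemma 2(b). Then

$$A_1\supseteq A_2\supseteq\dots\supseteq A_{n+1}=\emptyset .$$

By Lemma 2(c) and the minimality of $f^*$, we have $A_1=\emptyset$ if and only if $g=f^*$.

**Definition 2.** For $g\in\mathcal X^*_\Gamma\setminus\{f^*\}$, let $k$ be the largest index with $A_k\ne\emptyset$. The *pivot* of $g$ is $\mathtt{piv}(g)=v_k$, and its *pivot set* is $A_k$.

**Lemma 3.** *Let $g$ have pivot $u$ and pivot set $A$.*

(a) *Every non-empty loose subset of $A$ contains $u$.*

(b) *Every vertex outside $A$ has a $g$-tight path to $Z_g$ that avoids $A$.*

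(c) *The vertex $u$ belongs to $V_0$ and has a $g$-tight arc to a vertex outside $A$.*

*Moreover, given $g\in\mathcal X^*_\Gamma$, one can compute $u$ and $A$, or detect that $g=f^*$, in $O(|E|)$ time and $O(|V|)$ space.*

*Proof.* (a) A loose subset of $A$ that misses $u$ is contained in $A_{k+1}=\emptyset$.

(b) Let $B$ be the set of vertices outside $A$ that have no such path. It is disjoint from $Z_g$. By the choice of the order, it is also disjoint from $\{v_1,\dots,v_{k-1}\}$. Every tight arc with tail in $B$ ends in $A\cup B$, so every compatible arc with tail in $B$ is $(A\cup B)$-safe. All $A$-safe arcs are $(A\cup B)$-safe too. Thus $A\cup B$ is a loose subset of $\{v_k,\dots,v_n\}$, and the maximality of $A$ gives $B=\emptyset$.

(c) By (a) we have $u\in A$, so $u\notin Z_g$. Hence $u$ has a tight arc to an earlier vertex, which lies outside $A$. This arc is not $A$-safe, so $u\in V_0$.

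For the computation, start from the set $V\setminus Z_g$. Repeatedly delete a vertex that violates the condition of Lemma 2(a) for the current set. Such a vertex belongs to no loose subset of the current set, so the process stops at $A_1$. In round $i=1,2,\dots$, delete $v_i$ if it is still present and resume the process. This turns $A_i$ into $A_{i+1}$.

With a counter of safe outgoing arcs at each vertex, a deletion costs one scan of the incoming arcs. Each vertex is deleted once, and we record its round. The last round with a deletion is round $k$, and it deletes exactly $A$. ∎

### 4.2. Descending to the Parent

Let $g$ have pivot $u$ and pivot set $A$, and let $S$ be the set of $A$-safe arcs with tail in $A$. We lower $g$ on $A$ as far as possible while keeping the arcs of $S$ compatible.

Form an auxiliary graph on $V\cup\{\star\}$. It contains the arcs of $S$, with lengths $s_g$. It also contains an arc $(x,\star)$ for every $x\in V$, of length $g(x)$ if $x\in A$ and of length $0$ otherwise. Let $\ell(x)$ be the distance from $x$ to $\star$.

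**Definition 3.** The *parent* of $g$ is $\mathtt{par}(g)=g-\ell$.

All lengths are non-negative. So Dijkstra's algorithm with Fibonacci heaps (Fredman and Tarjan, 1987) computes the parent in $O(|E|+|V|\log|V|)$ time and $O(|V|)$ space.

**Lemma 4.** *Let $p=\mathtt{par}(g)$. Let $E'$ consist of $S$ and the $g$-compatible arcs with tail outside $A$.*

(a) *$\ell=0$ outside $A$, and $1\le\ell\le g$ on $A$.*

(b) *Every arc of $E'$ is compatible with both $g$ and $p$. The set $E'$ contains all outgoing arcs of each vertex of $V_1$, and at least one outgoing arc of each vertex of $V_0$.*

(c) *$p\in\mathcal X^*_\Gamma$.*

*Proof.* (a) The arcs to $\star$ give the upper bounds. Every auxiliary arc from $A$ to its complement has length at least $1$, which gives the lower bound.

(b) The arcs of $E'$ are $g$-compatible by definition. For every arc,

$$s_p(x,y)=s_g(x,y)-\ell(x)+\ell(y).\tag{2}$$

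On $S$ this is non-negative by the triangle inequality. On $E'\setminus S$ it is non-negative because $\ell(x)=0$. The second assertion holds because $g$ is a measure and $A$ is loose.

(c) By (a) and (b), $p$ is a measure, so it remains to show that $p$ is grounded. The paths of Lemma 3(b) are $p$-tight and end in $Z_p$, since $p=g$ outside $A$.

For $x\in A$, take a shortest path from $x$ to $\star$, and let $(y,\star)$ be its last arc. By (2), its part from $x$ to $y$ is $p$-tight. If $y\in A$, then $\ell(y)=g(y)$, so $y\in Z_p$. Otherwise continue from $y$ along the path of Lemma 3(b). ∎

### 4.3. Ascending to a Child

Fix a measure $f$ and a vertex $u\in V_0$. Call $d:V\to\mathbb N\cup\{\infty\}$ a *margin* for $(f,u)$ if $d(u)=0$ and the inequality

$$d(x)\le s_f(x,y)+d(y)\tag{3}$$

holds for all outgoing arcs of each $x\in V_1$, and for at least one *$f$-compatible* outgoing arc of each $x\in V_0$. Informally, $u$ can be raised by $d(x)$ before $x$ has to follow. Only non-negative slacks occur in this definition.

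**Lemma 5.** *There is a greatest margin $d$ for $(f,u)$, and it can be computed in $O(|E|+|V|\log|V|)$ time and $O(|V|)$ space. For every $t\in\mathbb N$, the function*

$$f_t=f+\max(0,\,t-d)$$

*is a measure.*

*Proof.* We use the two-player Dijkstra algorithm. First *settle* $u$, with $d(u)=0$. The unsettled vertices have the following keys.

- For $x\in V_1$, the key is the minimum of $s_f(x,y)+d(y)$ over its arcs to settled vertices, with $\min\emptyset=\infty$.
- For $x\in V_0$, the key is $\infty$ until all its compatible arcs lead to settled vertices. It is then the maximum of $s_f(x,y)+d(y)$ over those arcs.

While some key is finite, settle a vertex $x$ of least key and let $d(x)$ be that key. The remaining vertices get $d(x)=\infty$. A Fibonacci heap and one counter per vertex give the stated bounds.

Since the slacks used are non-negative, vertices are settled in non-decreasing order of $d$. Consider an arc $(x,y)$ with $x\in V_1$. If $y$ is settled while $x$ is unsettled, (3) follows from the definition of the key. Otherwise $d(y)\ge d(x)$, and (3) holds again.

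A settled $x\in V_0\setminus\{u\}$ satisfies (3) with equality on some compatible arc. A vertex of $V_0$ that is never settled has a compatible arc to a vertex with $d=\infty$. At $u$, any compatible arc will do. So $d$ is a margin.

Let $d'$ be any margin. For each settled $x\ne u$ there is an arc to an earlier settled $y$ with

$$d'(x)\le s_f(x,y)+d'(y)\quad\text{and}\quad s_f(x,y)+d(y)\le d(x).$$

Indeed, take the arc attaining the key if $x\in V_1$, and the arc witnessing (3) for $d'$ if $x\in V_0$. Induction on the settling order gives $d'\le d$.

Finally, put $h=\max(0,t-d)$. A compatible arc satisfying (3) has $h(y)\le h(x)+s_f(x,y)$, so it is $f_t$-compatible. Hence $f_t$ is a measure. ∎

**Definition 4.** With $d$ and $f_t$ as in Lemma 5, let

$$\delta=\min\{-s_f(u,v)\mid (u,v)\text{ is an arc and }0<-s_f(u,v)\le d(v)\}.$$

Set $\mathtt{lift}(f,u)=f_\delta$. If the set is empty, $\mathtt{lift}(f,u)$ is undefined.

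The central fact is that lifting undoes the descent, without knowledge of the pivot set.

**Proposition 3.** *For every $g\in\mathcal X^*_\Gamma\setminus\{f^*\}$,*

$$\mathtt{lift}(\mathtt{par}(g),\mathtt{piv}(g))=g .$$

*Proof.* Let $u,A,S,\ell,p,E'$ be as in Section 4.2, and put $\lambda=\ell(u)\ge1$. Let $d$ be the greatest margin for $(p,u)$. We show that $p_\lambda=g$ and that $\delta=\lambda$.

*Step 1: $p_\lambda\ge g$.* Outside $A$ we have $p_\lambda\ge p=g$. Also $p_\lambda(u)=p(u)+\lambda=g(u)$. So the set $\{x\mid g(x)>p_\lambda(x)\}$ lies in $A\setminus\{u\}$. By Lemma 3(a), it contains no non-empty set that is loose for $g$. Since $p_\lambda$ is a measure, Lemma 2(c) shows that it is empty. Thus $\ell\le\max(0,\lambda-d)$, and in particular $\ell\le\lambda$.

*Step 2: $p_\lambda\le g$.* The function $d'=\lambda-\ell$ is non-negative by Step 1, and $d'(u)=0$. By (2), every arc satisfies

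$$s_p(x,y)+d'(y)-d'(x)=s_g(x,y).$$

By Lemma 4(b), the arcs of $E'$ therefore witness that $d'$ is a margin for $(p,u)$. Hence $d\ge\lambda-\ell$, which gives $\max(0,\lambda-d)\le\ell$.

The two steps yield $\ell=\max(0,\lambda-d)$. By Lemma 4(a),

$$d=\lambda-\ell\ \text{ on }A,\qquad d\ge\lambda\ \text{ outside }A.\tag{4}$$

*Step 3: $\delta=\lambda$.* The arc $(u,v)$ of Lemma 3(c) satisfies $-s_p(u,v)=\lambda\le d(v)$, by (2) and (4). So $\delta$ is defined and $\delta\le\lambda$.

Suppose that $\delta<\lambda$, and let $(u,y)$ be an arc attaining $\delta$. By (2),

$$s_g(u,y)=\lambda-\ell(y)-\delta .$$

If $y\notin A$, this equals $\lambda-\delta\ge1$. If $y\in A$, it equals $d(y)-\delta\ge0$, by (4). In both cases $(u,y)\in S$, so this arc is $p$-compatible. This contradicts $s_p(u,y)=-\delta<0$. ∎

We can now state the result of this section.

**Theorem 1.** *For every MPG $\Gamma$, the map $\mathtt{par}$ defines a tree on $\mathcal X^*_\Gamma$ rooted at $f^*$, with $\mathtt{par}(g)\le g$. For each $u\in V_0$, a node $f$ has at most one child with pivot $u$.*

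*Given the values of $\Gamma$, each of the following takes $O(|E|+|V|\log|V|)$ time and $O(|V|)$ space:*

- *computing the parent and pivot of a node, or recognizing the root;*
- *computing the child of $f$ with pivot $u$, or deciding that there is none.*

*Proof.* By Lemma 4, $\mathtt{par}$ stays in $\mathcal X^*_\Gamma$, satisfies $\mathtt{par}(g)\le g$, and strictly decreases the sum of the coordinates. So its iterates reach $f^*$. The cost of computing pivots and parents was established above.

By Proposition 3, the only possible child of $f$ with pivot $u$ is $g=\mathtt{lift}(f,u)$. If $g$ is defined, then $g(u)>f(u)$, so $g\ne f^*$. Test whether $g\in\mathcal X^*_\Gamma$ by Proposition 2. If so, test whether $\mathtt{piv}(g)=u$ and $\mathtt{par}(g)=f$. ∎

**Example 2.** In the graph of Example 1, give $(a,r)$ and $(b,r)$ weight $-5$, and all other arcs weight $0$. On $(a,b)$, the extremal-SEPMs are $f^*=(0,0)$ and $g=(5,5)$. Three strategies share $g$, and its only non-empty loose set is $\{a,b\}$. With the order $r,a,b$, its pivot is $a$. Both $\mathtt{lift}(f^*,a)$ and $\mathtt{lift}(f^*,b)$ equal $g$, and the pivot test rejects the second copy.

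## 5. A Polynomial-Delay Enumeration of $\mathcal X^*_\Gamma$ and $\mathtt{opt}_\Gamma\Sigma^M_0$

We first list a single class, by backtracking without dead ends in the manner of Read and Tarjan (1975).

**Lemma 6.** *Given the values of $\Gamma$ and $f\in\mathcal X^*_\Gamma$, the class $\Delta(f)$ can be listed without repetitions, with $O(|V||E|)$ delay and $O(|V|)$ space.*

*Proof.* Assign $f$-compatible arcs to the vertices of $V_0$ in a fixed order. For a partial assignment, let $H$ be the graph of tight arcs that remains after deleting the unchosen arcs at the assigned vertices. Call the assignment *good* if every vertex reaches $Z_f$ in $H$.

Restrictions of good assignments are good. By Proposition 2, the empty assignment is good, and the complete good assignments are exactly the elements of $\Delta(f)$.

Take a good assignment, and let $u$ be the next vertex. If $u\in Z_f$, every compatible arc gives a good extension. If $u\notin Z_f$, an arc $(u,v)$ gives a good extension exactly when it is tight and $v$ reaches $Z_f$ in $H$ without visiting $u$. The first arc of a simple path from $u$ to $Z_f$ in $H$ qualifies.

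So a good extension always exists, and one backward search identifies all of them in $O(|E|)$ time. We store only the current assignment, and repeat this search whenever we return to a level. Between two outputs, $O(|V|)$ levels are visited. ∎

The tree of Theorem 1 may be deep, and its root is not given. We therefore traverse it cyclically, without a stack. Fix an order on $V_0$, and order the children $g_1,\dots,g_j$ of each node $f$ by their pivots. Define a sequence of *events* by

$$\tau(f)=\mathtt{open}(f)\ \tau(g_1)\cdots\tau(g_j)\ \mathtt{close}(f).$$

Regard $\tau(f^*)$ as a cyclic sequence. The successor $\mathtt{next}(e)$ of an event $e$ is determined by $e$ alone:

- After $\mathtt{open}(f)$ comes the opening of the first child of $f$, or $\mathtt{close}(f)$ if there is no child.
- After $\mathtt{close}(g)$, for $g\ne f^*$, comes the opening of the first child of $\mathtt{par}(g)$ whose pivot is larger than $\mathtt{piv}(g)$. If there is none, the next event is $\mathtt{close}(\mathtt{par}(g))$.
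- After $\mathtt{close}(f^*)$ comes $\mathtt{open}(f^*)$.

The procedure $\mathtt{list}(\Gamma,\sigma)$ receives an MPG and one OPS.

1. Compute the values of $\Gamma$ and the potential $\pi_\sigma$. Set $e\leftarrow\mathtt{open}(\pi_\sigma)$.
2. Print the measure that occurs in $e$.
3. Set $e\leftarrow\mathtt{next}(\mathtt{next}(e))$. Stop if $e=\mathtt{open}(\pi_\sigma)$; otherwise go to Step 2.

**Theorem 2.** *Given an MPG $\Gamma$ and any one OPS of Player 0, the set $\mathcal X^*_\Gamma$ can be listed deterministically, without repetitions, with delay*

$$O(|V||E|+|V|^2\log|V|)$$

*and in $O(|V|)$ words of working space. Within the same bounds one can list $\mathtt{opt}_\Gamma\Sigma^M_0$ without repetitions, so that each class $\Delta(f)$ appears consecutively.*

*Proof.* Between $\mathtt{open}(f)$ and $\mathtt{close}(f)$ there are two events for each proper descendant of $f$. So these two events occupy positions of opposite parity in $\tau(f^*)$. The cyclic sequence has even length, and the procedure prints once at each position of one parity. Hence it prints every $f\in\mathcal X^*_\Gamma$ exactly once.

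Consider Step 1. By Proposition 1(b), the values are obtained by finding the minimum cycle mean in each strongly connected component of $G(\Gamma,\sigma)$ and propagating minima backwards. The algorithm of Karp (1978) finds these means in $O(|V||E|)$ time. It needs only $O(|V|)$ space if the rows of its table are generated twice, first to obtain the last row and then to evaluate Karp's formula. The Bellman–Ford algorithm then computes $\pi_\sigma$ within the same bounds.

One evaluation of $\mathtt{next}$ needs at most one parent computation and $|V_0|$ child computations. Theorem 1 gives the delay. Only a constant number of arrays of length $O(|V|)$ is stored at any time.

Extremal-SEPMs, their lifts, and the associated slacks have absolute value $O(|V|^2W)$. Every finite key in a shortest-path computation is a sum of at most $|V|$ such numbers. So all numbers fit in $O(\log(|V|W))$ bits.

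To list the strategies, run the algorithm of Lemma 6 in Step 2. Every class is non-empty, so the delay bound is preserved. ∎

When no OPS is supplied, one call to a game solver suffices. The algorithm of Comin and Rizzi (2017) finds an OPS in $O(|V|^2|E|W)$ time and polynomial space. This settles the question of Comin (2015).

**Corollary 1.** *Given only $\Gamma$, both listings can be produced in polynomial space, with $O(|V|^2|E|W)$ preprocessing time followed by $O(|V||E|+|V|^2\log|V|)$ delay.*

Alternatively, Theorem 2 of the preprint Comin (2026) computes an OPS in $O(|E|+|V|^{175})$ arithmetic operations on numbers of polynomial length. With that solver, the preprocessing is strongly polynomial as well.

The monotonicity of the tree gives two refinements.

**Corollary 2.**

(a) *Given a budget $b:V\to\mathbb N\cup\{\infty\}$ and an OPS $\sigma$ with $\pi_\sigma\le b$, the extremal-SEPMs $f\le b$ and their classes can be listed within the bounds of Theorem 2.*

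(b) *Given the values and $f^*$, the set $\mathcal X^*_\Gamma$ can be listed in non-decreasing order of $\sum_v f(v)$ with the same delay, using $O(k|V|^2)$ space for the first $k$ outputs.*

*Proof.* (a) The set $\{f\in\mathcal X^*_\Gamma\mid f\le b\}$ is closed under $\mathtt{par}$. Traverse this subtree, rejecting the children that exceed $b$.

(b) Keep a binary heap that initially contains $f^*$. Repeatedly extract and print a node of least sum, and insert its children, whose sums are larger. Since $|\mathcal X^*_\Gamma|\le2^{|E|}$, each of the $O(|V|)$ heap operations per output takes $O(|E|)$ time. ∎

We end this section by comparing $\mathcal X^*_\Gamma$ with $\mathcal B^*_\Gamma$. A step of the recursion in Comin (2015) starts from a subgame with least measure $f$. It picks a vertex of $V_0$ that has an $f$-incompatible outgoing arc, and deletes all $f$-compatible arcs leaving that vertex. The result is kept if it still has a measure. The basic subgames are those reached from $\Gamma$ by such steps, and the recursion stores all of them.

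**Proposition 4.** *For every $k\ge1$ there is an MPG with $2k+2$ vertices and $W=k$ such that $|\mathcal X^*_\Gamma|=k+1$ and $|\mathcal B^*_\Gamma|\ge2^k-1$.*

*Proof.* Let $V_0=\{a_1,\dots,a_k\}$ and $V_1=\{z,r,y_1,\dots,y_k\}$. The arcs

$$(r,r),\quad(z,a_i),\quad(a_i,z),\quad(a_i,y_i),\quad(y_i,z)$$

have weight $0$, and $(y_i,r)$ has weight $-i$. All cycles have weight $0$, so all values are $0$ and all strategies are optimal.

For $I\subseteq\{1,\dots,k\}$, let $\sigma_I$ move from $a_i$ to $y_i$ exactly when $i\in I$, and put $t=\max(I\cup\{0\})$. Then $\pi_{\sigma_I}$ equals $t$ at $z$ and at every $a_i$, equals $\max(t,i)$ at $y_i$, and equals $0$ at $r$. It depends only on $t$, so $|\mathcal X^*_\Gamma|=k+1$.

Let $\Gamma_I$ be obtained by deleting $(a_i,z)$ for all $i\in I$. Its strategies are the $\sigma_J$ with $J\supseteq I$, so its least measure is $\pi_{\sigma_I}$. For $j>t$, the arc $(a_j,z)$ is compatible with this measure and $(a_j,y_j)$ is not. So one step leads from $\Gamma_I$ to $\Gamma_{I\cup\{j\}}$. Inserting indices in increasing order reaches $\Gamma_I$ for every non-empty $I$. ∎

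## 6. A Matching Conditional Lower Bound

SETH (Impagliazzo and Paturi, 2001) asserts that for every $\eta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in $O(2^{(1-\eta)n})$ time. Our reduction represents partial assignments explicitly, as in Williams (2005). It splits the variables into many groups so as to absorb the preprocessing time, an idea used for dynamic problems by Abboud and Vassilevska Williams (2014).

Let $K,\beta\ge1$ be integers and put $L=2^\beta$. Let $\Phi$ be a CNF formula with $(K+4)\beta$ variables and $c\ge1$ clauses. Split the variables into $K$ groups of size $\beta$ and two groups of size $2\beta$. Let $X_1,\dots,X_K,Y,Y'$ be the sets of assignments to these groups, so $|X_j|=L$ and $|Y|=|Y'|=L^2$. A partial assignment *satisfies* a clause if it makes one of its literals true.

The arena $\Gamma_\Phi$ is given by the following table, where $1\le j\le K$ and $\gamma$ ranges over the clauses.

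| Vertex | Owner | Successors (weight) |
|---|---|---|
| $e_j$ | 1 | every $x\in X_j$ $(0)$ |
| $x\in X_j$ | 0 | $e_{j-1}$ $(0)$; $\hat x$ $(-2)$ |
| $\hat x$, for $x\in X_j$ | 1 | every $x'\in X_j\setminus\{x\}$ $(0)$ |
| $e_0$ | 1 | $q$ $(0)$; every clause $\gamma$ $(+1)$ |
| $q$ | 0 | every $b\in Y'$ $(0)$ |
| $b\in Y'$ | 1 | every clause not satisfied by $b$ $(0)$ |
| $\gamma$ | 0 | $\gamma_0,\gamma_1,\dots,\gamma_K$ $(0)$ |
| $\gamma_0$ | 1 | every $a\in Y$ not satisfying $\gamma$ $(0)$ |
| $\gamma_j$ | 1 | every $x\in X_j$ not satisfying $\gamma$ $(2j-2)$ |
| $a\in Y$ | 0 | $r$ $(0)$; $e_K$ $(2K-1)$ |

The vertex $r$ belongs to Player 1. In addition, every vertex of Player 1, including $r$, has an arc of weight $0$ to $r$.

No arc joins two vertices of Player 0, so Player 1 can force the play to $r$. Player 0 can avoid all negative arcs. Hence all values are $0$, and any strategy that avoids the arcs $(x,\hat x)$ is optimal.

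**Lemma 7.**

(a) *If $\Phi$ is unsatisfiable, then $\Gamma_\Phi$ has at most $(L+1)^K$ extremal-SEPMs, and all of them vanish on $Y$.*

(b) *If $\Phi$ is satisfiable, then some extremal-SEPM is positive at a vertex of $Y$.*

*Proof.* Say that $\sigma$ *selects* $x\in X_j$ if $\sigma(x)=\hat x$. Two selected elements $x,x'$ of the same $X_j$ close the negative cycle $x,\hat x,x',\hat x',x$. So an OPS selects at most one element of each $X_j$. There are $(L+1)^K$ such selections.

Fix one of them. Let $n_j$ be the number of selected elements in $X_1\cup\dots\cup X_j$, with $n_0=0$. Define $\varphi:V\to\mathbb N$ as follows.

- $\varphi(e_j)=2n_j$.
- For $x\in X_j$, $\varphi(x)=2n_{j-1}+2$ if $x$ is selected, and $\varphi(x)=2n_{j-1}$ otherwise.
- For $x\in X_j$, $\varphi(\hat x)=\max\{\varphi(x')\mid x'\in X_j\setminus\{x\}\}$.
- For $j\ge1$, $\varphi(\gamma_j)=2$ if $n_j=j$ and the selected element of $X_j$ does not satisfy $\gamma$.
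- In all other cases $\varphi=0$.

Let $\sigma$ be any strategy with this selection. Its arcs at the vertices of $X_1,\dots,X_K$ are $\varphi$-tight. Each $e_j$ with $j\ge1$, each $\hat x$, and each $\gamma_j$ with $\varphi(\gamma_j)=2$ has a tight arc into the corresponding $X_j$. Moreover, a selected $x$ leads through $\hat x$ to an unselected $x'$, and then to $e_{j-1}$. So every vertex with $\varphi>0$ has a $\varphi$-tight path to $e_0$ in $G_\sigma$.

By inspection of the table, an arc of $G_\sigma$ is $\varphi$-incompatible only in these two cases:

(i) it is $(\gamma,\gamma_j)$, and $\varphi(\gamma_j)=2$;

(ii) it is $(a,e_K)$, and $n_K=K$.

(a) Let $\sigma$ be optimal. In case (i), the tight path from $\gamma_j$ to $e_0$ has weight $-2$. Together with $(e_0,\gamma)$ and $(\gamma,\gamma_j)$ it forms a cycle of weight $-1$. So (i) does not occur.

Suppose that (ii) occurs. Let $x_1,\dots,x_K$ be the selected elements, and let $b=\sigma(q)$. Since $\Phi$ is unsatisfiable, some clause $\gamma$ is satisfied by none of $x_1,\dots,x_K,a,b$. Then $\varphi(\gamma_j)=2$ for all $j\ge1$, so $\sigma(\gamma)=\gamma_0$. Using the tight path from $e_K$ to $e_0$, we obtain the cycle

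$$a\to e_K\to\cdots\to e_0\to q\to b\to\gamma\to\gamma_0\to a$$

of weight $(2K-1)-2K=-1$, a contradiction.

Thus all arcs of $G_\sigma$ are $\varphi$-compatible, and $\pi_\sigma=\varphi$ by Proposition 2(a). This proves (a).

(b) Let $(x_1,\dots,x_K,a,b)$ satisfy $\Phi$. Let $\sigma$ select exactly $x_1,\dots,x_K$, move from $q$ to $b$, move from $a$ to $e_K$, and move from the rest of $Y$ to $r$. At a clause $\gamma$, it moves to some $\gamma_j$ such that $x_j$ satisfies $\gamma$, or to $\gamma_0$ if there is none.

Obtain $\varphi'$ from $\varphi$ by raising the following vertices from $0$ to $1$:

- the vertex $a$, and all of $Y'\setminus\{b\}$;
- $\gamma_0$, for each clause $\gamma$ not satisfied by $a$;
- each clause satisfied by none of $x_1,\dots,x_K,a$.

The only $\varphi$-incompatible arc of $G_\sigma$ is $(a,e_K)$, and it is $\varphi'$-tight. Every raised clause is satisfied by $b$, so $b$ has no arc to it. Hence the only arcs of $G_\sigma$ from an unraised vertex to a raised one have the form $(e_0,\gamma)$, and these have $\varphi$-slack $1$.

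So all arcs of $G_\sigma$ are $\varphi'$-compatible, and $\sigma$ is optimal by (1). The path from $a$ through $e_K$ to $e_0$ has weight $-1$, which gives $\pi_\sigma(a)\ge1$. ∎

**Theorem 3.** *Assume SETH, and fix constants $C\ge1$ and $0<\varepsilon<1$. No deterministic algorithm lists $\mathcal X^*_\Gamma$ in total time*

$$O\big(|E|^C+(|V||E|)^{1-\varepsilon}\,|\mathcal X^*_\Gamma|\big).$$

*This holds even when an OPS is given, all values are $0$, and $W$ is bounded by a constant depending only on $C$.*

*Proof.* Suppose that such an algorithm exists, and put $K=\lceil2C\rceil$. Given a CNF formula $\Phi$, add fewer than $K+4$ dummy variables so that it has $n=(K+4)\beta$ variables. Build $\Gamma_\Phi$, together with an OPS that selects nothing. This arena has $|V|\le|E|=O(cL^2)$ and $W\le2K$.

Run the algorithm for the time that its bound allows when $|\mathcal X^*_\Gamma|\le(L+1)^K$. If it has not stopped, $\Phi$ is satisfiable by Lemma 7(a). If it has stopped, then by Lemma 7, $\Phi$ is satisfiable exactly when some output is positive on a vertex of $Y$.

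Since $K$ is constant, $2C\le K$ and $L^{K+4}=2^n$, the total time is at most

$$\mathrm{poly}(n,c)\,\big(L^{2C}+L^{K+4-4\varepsilon}\big)\le\mathrm{poly}(n,c)\;2^{(1-4\varepsilon/(K+4))\,n}.$$

The saving in the exponent does not depend on the width of the clauses. This contradicts SETH. ∎

**Remark 1.** For formulas of bounded width, the arenas $\Gamma_\Phi$ satisfy $|E|=|V|^{1+o(1)}$. So, under SETH, the exponent in the delay of Theorem 2 for $\mathcal X^*_\Gamma$ is optimal on sparse arenas.

**Remark 2.** With $\beta=1$ and $K$ unbounded, $\Gamma_\Phi$ has polynomial size. Lemma 7 then shows that it is NP-hard to decide whether some extremal-SEPM is positive somewhere on a given vertex set. Thus, unless $\mathrm P=\mathrm{NP}$, lower bounds on the credits cannot be handled as easily as the upper bounds of Corollary 2(a), whose feasibility amounts to $f^*\le b$.

## 7. Conclusion

One optimal strategy suffices to list all extremal-SEPMs of an MPG, and all optimal positional strategies class by class, with $O(|V||E|+|V|^2\log|V|)$ delay and $O(|V|)$ working space. Under SETH, the exponent of this delay for $\mathcal X^*_\Gamma$ cannot be improved on sparse arenas.

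Two questions remain. Theorem 3 does not exclude a faster enumeration on dense arenas. It also says nothing about listing the strategies alone, where large classes $\Delta(f)$ may allow a smaller amortized cost.

## References

- Abboud, A., Vassilevska Williams, V. (2014). Popular conjectures imply strong lower bounds for dynamic problems. *Proc. FOCS*.
- Avis, D., Fukuda, K. (1996). Reverse search for enumeration. *Discrete Applied Mathematics* 65.
- Brim, L., Chaloupka, J., Doyen, L., Gentilini, R., Raskin, J.-F. (2011). Faster algorithms for mean-payoff games. *Formal Methods in System Design* 38.
- Brosse, C., Limouzy, V., Mary, A. (2021). Polynomial delay algorithm for minimal chordal completions. arXiv:2107.05972.
- Comin, C. (2015). Energy structure of optimal positional strategies in mean payoff games. arXiv:1508.02440.
- Comin, C. (2026). Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645.
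- Comin, C., Rizzi, R. (2017). Improved pseudo-polynomial bound for the value problem and optimal strategy synthesis in mean payoff games. *Algorithmica* 77.
- Conte, A., Grossi, R., Marino, A., Uno, T., Versari, L. (2022). Proximity search for maximal subgraph enumeration. *SIAM Journal on Computing* 51. arXiv:1912.13446.
- Ehrenfeucht, A., Mycielski, J. (1979). Positional strategies for mean payoff games. *International Journal of Game Theory* 8.
- Fredman, M. L., Tarjan, R. E. (1987). Fibonacci heaps and their uses in improved network optimization algorithms. *Journal of the ACM* 34.
- Gurvich, V., Karzanov, A., Khachiyan, L. (1988). Cyclic games and an algorithm to find minimax cycle means in directed graphs. *USSR Computational Mathematics and Mathematical Physics* 28.
- Impagliazzo, R., Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62.
- Karp, R. M. (1978). A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics* 23.
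- Khachiyan, L., Gurvich, V., Zhao, J. (2006). Extending Dijkstra's algorithm to maximize the shortest path by node-wise limited arc interdiction. *Proc. CSR*.
- Knuth, D. E. (1977). A generalization of Dijkstra's algorithm. *Information Processing Letters* 6.
- OpenAI (2026). Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math.
- Read, R. C., Tarjan, R. E. (1975). Bounds on backtrack algorithms for listing cycles, paths, and spanning trees. *Networks* 5.
- Uno, T. (2003). Two general methods to reduce delay and change of enumeration algorithms. Technical report, National Institute of Informatics.
- Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348.
- Zwick, U., Paterson, M. (1996). The complexity of mean payoff games on graphs. *Theoretical Computer Science* 158.
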